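# Sharp Convergence Conditions for a Perturbed Algorithm for Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perturbed algorithm of Hassouni and Moudafi, under their monotonicity and Lipschitz assumptions, in the worst case over all Hilbert spaces and all data with prescribed constants. A necessary and sufficient condition for strong convergence is given. We then determine the constants for which some step $\alpha$ works when each approximation of the convex function is kept for sufficiently many consecutive iterations. Apart from one degenerate case, the number of iterations required for these constants has exact order $\alpha^{-1}\log(1/\alpha)$ as $\alpha\to0$.

## 1. Introduction and Preliminaries

In [7], Hassouni and Moudafi proposed a perturbed proximal method for a class of variational inclusions and gave a sufficient condition for its convergence. Our purpose is to find the exact conditions. Let $H$ be a real Hilbert space with norm $|\cdot|$, and let $\Gamma_0(H)$ be the set of proper convex lower semicontinuous functions on $H$. Given $T,A,g:H\to H$ and $\varphi\in\Gamma_0(H)$, put $B=T-A$. The problem is to find $u\in H$ such that
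$$-B(u)\in\partial\varphi(g(u)).\tag{1.1}$$
Constants $0<\beta\le\gamma$, $0<\delta\le\sigma$ and $\mu\ge0$ are fixed throughout, and we assume as in [7]:

**(H)** $T$ is $\beta$-strongly monotone and $\gamma$-Lipschitz, $g$ is $\delta$-strongly monotone and $\sigma$-Lipschitz, and $A$ is $\mu$-Lipschitz.

Write $s_g=\sqrt{\sigma^2-\delta^2}$, $s_T=\sqrt{\gamma^2-\beta^2}$, and
$$l(\eta)=\sqrt{1-2\delta\eta+\sigma^2\eta^2},\qquad m(\tau)=\sqrt{1-2\beta\tau+\gamma^2\tau^2}+\mu\tau,\qquad l=l(1).$$
For $\eta,\tau>0$, the numbers $l(\eta)$ and $m(\tau)$ are Lipschitz constants of $I-\eta g$ and $I-\tau B$. With $\alpha>0$ and $J_\alpha^\varphi=(I+\alpha\partial\varphi)^{-1}$, the algorithm is
$$u_{n+1}=u_n-g(u_n)+J_\alpha^{\varphi_n}\big(g(u_n)-\alpha B(u_n)\big)+e_n,\tag{1.2}$$
where $\varphi_n\in\Gamma_0(H)$ and
$$e_n\to0,\qquad J_\alpha^{\varphi_n}(v)\to J_\alpha^{\varphi}(v)\quad\text{for all }v\in H,\tag{1.3}$$
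both limits being strong. The hypotheses of [7, Theorem 2.1] serve to ensure that
$$2l+m(\alpha)<1.\tag{1.4}$$

When $\varphi$ is the indicator function of a closed convex set $K$, (1.1) is the variational inequality of Siddiqi and Ansari [15]. It is also a quasivariational inequality with moving set $K+u-g(u)$, for which (1.2) is a perturbed projection method. The estimates of Noor and Oettli [12] and of Nesterov and Scrimali [11] then replace (1.4) by $l+m(\alpha)<1$. This is the best published condition of this kind that we know for the iteration itself.

Weaker assumptions suffice for other methods. For $A=0$, the condition $l<\beta/\gamma$ is reached in [11] by solving a sequence of variational inequalities. Adly, Cojocaru and Le [2] need only strong monotonicity of the pair $(B,g)$, but they evaluate $g^{-1}$; see also [16] for this change of variable, and [8] for an inexact implicit method. Extensions of (1.2) to more general inclusions appear in [1, 3].

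To state our results we allow each approximation $\varphi_n$ to be used several times.

**Definition 1.1.** A sequence $\{\varphi_n\}$ is *$N$-slow* if the indices split into consecutive blocks, finite or infinite, each with at least $N$ elements, on each of which $\varphi_n$ is constant. Let $N(\alpha)$ be the least $N\ge 1$ with the following property, or $\infty$ if there is none. For every $H$, all $T,A,g$ satisfying (H), every $\varphi\in\Gamma_0(H)$, and all perturbations satisfying (1.3) with $\{\varphi_n\}$ $N$-slow, every sequence (1.2) converges strongly to a solution of (1.1).

Thus $N(\alpha)=1$ is exactly the conclusion of [7, Theorem 2.1]. In Section 2 we show that it holds if and only if $\Theta(\alpha)<1$, for an explicit constant $\Theta(\alpha)\le\sqrt{l^2+m(\alpha)^2}$. In Section 3 we prove that $N(\alpha)$ is finite for some $\alpha$ if and only if
$$\sigma^2<2\delta\qquad\text{and}\qquad \mu\sigma+s_gs_T<\beta\delta,\tag{1.5}$$
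and that it is then finite for all small $\alpha$. This covers constants for which $\Theta(\alpha)>1$ for every $\alpha$. In Section 4 we show that, under (1.5) and $\delta<\sigma$, $N(\alpha)$ has exact order $\alpha^{-1}\log(1/\alpha)$ as $\alpha\to0$.

## 2. Perturbed Iterative Algorithm

The solutions of (1.1) are the fixed points of
$$F_\varphi(v)=v-g(v)+J_\alpha^\varphi\big(g(v)-\alpha B(v)\big)$$
[7, Lemma 2.1], and (1.2) reads $u_{n+1}=F_{\varphi_n}(u_n)+e_n$. Standard facts on proximal mappings are taken from [4]. We shall often use the inequality
$$2\langle z-p,z-q\rangle\ge|z|^2-|p|^2-|q|^2,\tag{2.1}$$
whose two sides differ by $|z-p-q|^2$. Put $R(p,q)=\frac12(|p+q|+|p-q|)$. The first lemma is elementary; geometric descriptions of this kind are developed in [14].

**Lemma 2.1.** *Let $p,q,z$ be the increments of $I-g$, $I-\alpha B$ and $F_\varphi$ between two points. Then $\langle z-p,z-q\rangle\le0$. In particular, $|z|\le R(p,q)$ and $|z|^2\le|p|^2+|q|^2$.*

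*Proof.* By the definition of $J_\alpha^\varphi$,
$$v-\alpha B(v)-F_\varphi(v)\in\alpha\,\partial\varphi\big(F_\varphi(v)-v+g(v)\big).\tag{2.2}$$
Monotonicity of $\partial\varphi$ gives the first inequality. It says that $z$ lies in the closed ball with diameter $[p,q]$, and the largest norm in this ball is $R(p,q)$. The last assertion follows from (2.1). ∎

For $|c|<1$ let
$$\Phi_c(p,q)=\frac{|p+q|^2}{2(1+c)}+\frac{|p-q|^2}{2(1-c)}=|p|^2+\frac{|q-cp|^2}{1-c^2}=|q|^2+\frac{|p-cq|^2}{1-c^2}.$$
The Cauchy–Schwarz inequality gives $R(p,q)^2\le\Phi_c(p,q)$. Define
$$\Psi(c)=\sqrt{\big(1-\alpha\beta-c(1-\delta)\big)^2+\big(\alpha s_T+|c|s_g\big)^2}+\alpha\mu,$$
$$\Theta=\Theta(\alpha)=\Big(l^2+\inf_{|c|<1}\frac{\Psi(c)^2}{1-c^2}\Big)^{1/2}.\tag{2.3}$$
Since $\Psi(0)=m(\alpha)$, we have $\Theta^2\le l^2+m(\alpha)^2$.

We regard the quaternions $\mathbb H$ as Euclidean $\mathbb R^4$. Call $(p,q)$ *extremal* if $p=1-a$ and $q=1-\alpha(b-e)$, where $a,b,e\in\mathbb H$ satisfy
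$$\operatorname{Re}a=\delta,\quad|a|=\sigma,\qquad\operatorname{Re}b=\beta,\quad|b|=\gamma,\qquad|e|=\mu.$$

**Lemma 2.2.** (i) *The maximum of $R$ over extremal pairs is $\Theta$, and $\Theta\ge\max(l,m(\alpha))$.*

(ii) *If $\Theta<1$, then under (H) every $F_\varphi$ is $\Theta$-Lipschitz.*

*Proof.* (i) An extremal pair satisfies $|p|=l$ and $|q-cp|\le\Psi(c)$, so $R(p,q)\le\Theta$. Also $R(p,q)\ge\max(|p|,|q|)$, and $|q|=m(\alpha)$ for a suitable $e$. It remains to show that $\Theta$ is attained.

Suppose first that $s_T>0$. Let $(c,\omega)$ run through the polygonal path with vertices $(-1,\pi)$, $(0,\pi)$, $(0,0)$, $(1,0)$, and put
$$p=1-\delta-s_g\mathbf i,\qquad q^0=1-\alpha\beta+\alpha s_T(\mathbf i\cos\omega+\mathbf j\sin\omega),\qquad q=q^0+\alpha\mu\frac{q^0-cp}{|q^0-cp|}.$$
These pairs are extremal, vary continuously, and satisfy $|q-cp|=\Psi(c)>0$. The quantity $(1-c)|p+q|-(1+c)|p-q|$ is positive at the start of the path and negative at its end. Where it vanishes, $|c|<1$ and $|p\pm q|=(1\pm c)R(p,q)$. Hence
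$$R(p,q)^2=\Phi_c(p,q)=l^2+\frac{\Psi(c)^2}{1-c^2}\ge\Theta^2.$$
The case $s_T=0$ follows by compactness on letting $\gamma\downarrow\beta$, because $\Theta$ is nondecreasing in $\gamma$.

(ii) We may assume $\dim H\ge2$. Divide all increments by the distance between the two points, so that the increment $d$ of the identity is a unit vector. The increment $a$ of $g$ satisfies $\langle a,d\rangle\ge\delta$ and $|a|\le\sigma$. Therefore, if $w=w_1d+w_\perp$ with $w_1\ge0$ and $w_\perp\perp d$, then
$$|w-a|^2\le|w|^2+\sigma^2-2\delta w_1+2s_g|w_\perp|=(w_1-\delta)^2+(|w_\perp|+s_g)^2.\tag{2.4}$$
The bound is attained at some vector $a'$ with $\langle a',d\rangle=\delta$ and $|a'|=\sigma$.

Fix $|c|<1$. Since $|q|\le m(\alpha)<1$, we may take $w=d-cq$. With $p'=d-a'$ this gives $|p-cq|\le|p'-cq|$, whence
$$\Phi_c(p,q)\le\Phi_c(p',q)=l^2+\frac{|q-cp'|^2}{1-c^2}.$$
Since $|p'|=l<1$, the analogue of (2.4) for $\alpha T$ applies with $w=d-cp'$. Adding $\alpha\mu$ for the increment of $\alpha A$, we obtain $|q-cp'|\le\Psi(c)$. Thus $R(p,q)\le\Theta$, and Lemma 2.1 applies. ∎

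The next lemma turns one noncontracting orbit into a counterexample.

**Lemma 2.3.** *Let $T,A,g$ be linear operators satisfying (H) on a Hilbert space $H_0$. Assume that the orthogonal transformations commuting with them act transitively on the unit sphere. If $|F_\psi^N(v)|\ge|v|>0$ for some $v$ and some Lipschitz convex function $\psi$ minimized at $0$, then $N(\alpha)>N$.*

*Proof.* Take $\varphi=0$. By transitivity, $F_0=I-\alpha B$ multiplies all norms by the same number $\varrho$. If $\varrho\ge1$, choose $u_0\ne0$, $\varphi_n=0$, and $e_n$ of norm $1/(n+1)$ in the direction of $F_0(u_n)$. Then $|u_n|\to\infty$.

Suppose $\varrho<1$. For $c,c'\in[0,1]$ we have $|J_\alpha^{c\psi}(h)-J_\alpha^{c'\psi}(h)|\le\alpha|c-c'|\operatorname{Lip}\psi$, so $F_{c\psi}^N(v)$ is continuous in $c$. Replacing $\psi$ by a suitable $c\psi$, we may assume $|F_\psi^N(v)|=|v|$. By transitivity, we can construct inductively points $\xi_j$ of norm $|v|$ and rotations $\psi_j$ of $\psi$ such that $\xi_{j+1}=F_{\psi_j}^N(\xi_j)$.

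Let $T,A,g$ act coordinatewise on $H=\ell^2(H_0)$. Define isometries $\iota_j:H_0\to H$ by
$$\iota_j\xi=(j+1)^{-1/2}(\xi,\dots,\xi,0,0,\dots)\qquad(j+1\text{ copies of }\xi).$$
Then $\|\iota_{j+1}-\iota_j\|\to0$, and $\iota_j^*h\to0$ for each $h\in H$. For $jN\le n<(j+1)N$ put $\varphi_n=\psi_j\circ\iota_j^*$, so that
$$I-J_\alpha^{\varphi_n}=\iota_j(I-J_\alpha^{\psi_j})\iota_j^*.$$
The map $I-J_\alpha^{\psi_j}$ is nonexpansive and vanishes at $0$. Hence $J_\alpha^{\varphi_n}\to I$ pointwise. Moreover $F_{\varphi_n}\iota_j=\iota_jF_{\psi_j}$.

Take $u_0=\iota_0\xi_0$. Let the error be $(\iota_{j+1}-\iota_j)\xi_{j+1}$ at the last step of block $j$, and zero at the other steps. Then (1.3) holds and $u_{jN}=\iota_j\xi_j$. These vectors have norm $|v|$ and tend weakly to zero, so they do not converge strongly. ∎

**Theorem 2.1.** *We have $N(\alpha)=1$ if and only if $\Theta(\alpha)<1$. In that case, under (H), problem (1.1) has a unique solution $u$, and with $h=g(u)-\alpha B(u)$,*
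$$|u_{n+1}-u|\le\Theta|u_n-u|+|J_\alpha^{\varphi_n}(h)-J_\alpha^\varphi(h)|+|e_n|.$$

*Proof.* If $\Theta<1$, Lemma 2.2 and Banach's theorem give $u$. The estimate follows by inserting $F_{\varphi_n}(u)$, and it implies $u_n\to u$ under (1.3).

If $\Theta\ge1$, take an extremal pair with $R(p,q)=\Theta$. On $H_0=\mathbb H$, let $g,T,A$ be left multiplication by $a,b,e$. They satisfy (H) and commute with right multiplication by unit quaternions, which is transitive on the unit sphere.

Choose $z$ of norm $\Theta$ with $\langle z-p,q-z\rangle\ge0$, and put $\psi(x)=\alpha^{-1}\max(0,\langle q-z,x\rangle)$. Then $q-z\in\alpha\partial\psi(z-p)$, that is, $J_\alpha^\psi(q-p)=z-p$. Thus $F_\psi(1)=z$, and Lemma 2.3 gives $N(\alpha)>1$. ∎

## 3. Slowly Perturbed Algorithm

To go beyond Theorem 2.1 we must compare different iterates. We work under the condition
$$\ell^2+\kappa^2<1,\qquad\text{where }\ell=l(\eta),\ \kappa=m(\tau),\tag{3.1}$$
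for some $\eta,\tau>0$. The first lemma is auxiliary; for related existence results see [2, 11, 16].

**Lemma 3.1.** *The second inequality in (1.5) implies (3.1) for some $\eta,\tau$. Under (H) and (3.1), problem (1.1) has a unique solution $u^\varphi$, and (1.3) implies $u^{\varphi_n}\to u^\varphi$.*

*Proof.* Take $\eta=\delta/\sigma^2$, so that $1-\ell^2=\delta^2/\sigma^2$. If $s_g=0$, then $\mu<\beta$, and $m(\tau)<1$ for small $\tau$. Otherwise take $\tau=s_g/(\beta s_g+\delta s_T)$. The vector $(1-\tau\beta,\tau s_T)$ is then a nonnegative multiple of $(\delta,s_g)$, which gives
$$m(\tau)=\frac\delta\sigma-\frac\tau\sigma(\beta\delta-s_gs_T-\mu\sigma)<\frac\delta\sigma.$$

Now assume (3.1) and let $\lambda=\tau/\eta$. The solutions of (1.1) are the fixed points of
$$G_\varphi(v)=v-\eta g(v)+\eta J_\lambda^\varphi\big(g(v)-\lambda B(v)\big).$$
Lemma 2.1, applied to $\eta g$, the function $\eta\varphi(\cdot/\eta)$ and the step $\tau$, shows that $G_\varphi$ is a contraction with constant $\sqrt{\ell^2+\kappa^2}$.

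Let $u=u^\varphi$, $h=g(u)-\alpha B(u)$, $x_n=J_\alpha^{\varphi_n}(h)$ and $y_n=(h-x_n)/\alpha$. By (1.3), $x_n\to g(u)$ and $y_n\to-B(u)$. Since $x_n=J_\lambda^{\varphi_n}(x_n+\lambda y_n)$, nonexpansiveness gives $G_{\varphi_n}(u)\to u$. The contraction constant does not depend on $n$, so $u^{\varphi_n}\to u$. ∎

For $r>0$, let $\ell_r^2$ be the Hilbert space of sequences in $H$ with $\|v\|^2=\sum_{n\ge0}r^n|v_n|^2<\infty$. The delay $\Lambda v=(0,v_0,v_1,\dots)$ satisfies $\|\Lambda v\|=\sqrt r\,\|v\|$. The following inequalities are multiplier inequalities in the sense of Zames and Falb [17]. For weighted forms and their use in analyzing algorithms, see [5, 9, 18].

**Lemma 3.2.** *Let $k\ge1$ and $a,b\in[0,1]$, with $ar^k\le1$ and $br^k\le1$.*

(i) *If $G$ is $L$-Lipschitz, $G(0)=0$ and $v\in\ell_r^2$, then $\|(I-a\Lambda^k)G(v)\|\le L\|(I-a\Lambda^k)v\|$, where $G$ acts termwise.*

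(ii) *If $f\in\Gamma_0(H)$, $f\ge f(0)=0$, $x,y\in\ell_r^2$ and $y_n\in\partial f(x_n)$ for all $n$, then $\langle(I-a\Lambda^k)y,(I-b\Lambda^k)x\rangle\ge0$.*

*Proof.* Part (i) follows by applying to $v$ and $G(v)$ the identity
$$\|(I-a\Lambda^k)v\|^2=a\|(I-\Lambda^k)v\|^2+(1-a)(1-ar^k)\|v\|^2.$$
For (ii), put $\mathcal F=\sum r^nf(x_n)$ and $\mathcal G=\sum r^nf^*(y_n)$. Both are nonnegative, and $\mathcal F+\mathcal G=\langle y,x\rangle$. The Fenchel–Young inequality gives $\langle y,\Lambda^kx\rangle\le r^k\mathcal F+\mathcal G$ and $\langle\Lambda^ky,x\rangle\le\mathcal F+r^k\mathcal G$. The inner product in (ii) is therefore at least
$$(1-a)(1-br^k)\mathcal F+(1-b)(1-ar^k)\mathcal G\ge0.\qquad∎$$

**Lemma 3.3.** *Assume (H), $l<1$ and (3.1). The constants below do not depend on $H,T,A,g,\varphi$ or $v$.*

(i) *If $\eta\ge1$ and $\alpha\le\tau$, there are $C$ and $\rho<1$ such that $|F_\varphi^n(v)-u^\varphi|\le C\rho^n|v-u^\varphi|$.*

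(ii) *For any $\eta$, there are $\alpha_0,c_0,C>0$ such that, for all $\alpha\le\alpha_0$,*
$$|F_\varphi^n(v)-u^\varphi|\le C\alpha^{-1}e^{-c_0\alpha n}|v-u^\varphi|.\tag{3.2}$$

*Proof.* Let $u=u^\varphi$, $\varepsilon=\alpha/\tau\le1$ and $\theta=1-\varepsilon$. By convexity $m(\alpha)\le1$, so $F_\varphi$ is $2$-Lipschitz by Lemma 2.1. Put
$$d_n=F_\varphi^n(v)-u,\qquad \mathbf g_n=g(u+d_n)-g(u),\qquad \mathbf b_n=B(u+d_n)-B(u),$$
$$p=d-\mathbf g,\qquad P=d-\eta\mathbf g,\qquad Q=d-\tau\mathbf b.$$
The sequences $p,P,Q$ are termwise images of $d$ under maps that vanish at $0$ and have Lipschitz constants $l,\ell,\kappa$. Set
$$D=I-\theta\Lambda,\qquad X=d-\Lambda p,\qquad Y=Dd-\varepsilon\Lambda Q.$$
By (2.2), $-Y_n\in\partial f(X_n)$ for $n\ge1$, where
$$f(x)=\alpha\big[\varphi(g(u)+x)-\varphi(g(u))+\langle B(u),x\rangle\big]\ge f(0)=0.$$

Suppose for now that $d\in\ell_r^2$ with $r\le2$. Lemma 3.2(ii) applies to $X$ and $-Y$ once their zeroth terms are replaced by zero. This replacement affects only the terms $n=0$ and $n=k$ of the inner product. Since $|d_n|\le2^n|d_0|$, we obtain, for $a,b$ as in Lemma 3.2,
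$$\langle(I-a\Lambda^k)Y,(I-b\Lambda^k)X\rangle\le K_k|d_0|^2,\tag{3.3}$$
where $K_k$ depends only on $k$. We shall deduce that
$$\|d\|^2\le K\varepsilon^{-2}|d_0|^2\qquad\text{whenever }r\le r_0\text{ and }d\in\ell_r^2,\tag{3.4}$$
with $r_0\ge1$ specified below and $K$ independent of $r$ and $\alpha$.

*Step 1: proof of (3.4) in case (i).* Take $r_0=1$, $c=1-1/\eta$, $E=I-c\Lambda$ and $W=EDd$. Since $p=cd+(1-c)P$,
$$DX=W-(1-c)\Lambda DP,\qquad EY=W-\varepsilon\Lambda EQ.$$
For every sequence $w\in\ell^2_r$ we have $\|Ew\|\ge(1-c)\|w\|$ and $\|Dw\|\ge\varepsilon\|w\|$. By Lemma 3.2(i), the two subtracted terms therefore have norms at most $\ell\|W\|$ and $\kappa\|W\|$. Now (2.1) and (3.3) give
$$(1-\ell^2-\kappa^2)\|W\|^2\le2K_1|d_0|^2.$$
Since $\|W\|\ge\varepsilon\|d\|/\eta$, (3.4) follows.

*Step 2: a first estimate in case (ii).* Choose $\lambda\in(0,1)$ so small that
$$2\Delta:=(1-\ell^2)(1-\lambda)^2-\kappa^2>0,$$
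and let $r_0=1+\lambda\varepsilon$. Put $C_1=2/(1-l^2)$, and fix an integer $J$ with $J\Delta/(2\eta)\ge18C_1+1$. From now on $\varepsilon$ is sufficiently small in terms of these fixed quantities.

For $r\le r_0$ we have $\theta r\le1$ and $\|\theta\Lambda\|\le1-(1-\lambda)\varepsilon$. Let $w=Dd$ and $z=\varepsilon\Lambda Q$. As $\kappa<1-\lambda$,
$$\|z\|\le\sqrt{r_0}\,\kappa\varepsilon\|d\|\le(1-\lambda)\varepsilon\|d\|\le\|w\|.$$
Moreover $Y=w-z$, $DX=w-\Lambda Dp$ and $\|Dp\|\le l\|w\|$. Using (2.1), and (3.3) with $k=1$, $a=0$, $b=\theta$, we get
$$\|w\|^2\le C_1\big(\varepsilon^2\|d\|^2+2K_1|d_0|^2\big).\tag{3.5}$$

*Step 3: averaging over scales in case (ii).* For $k=2,4,\dots,2^J$ let
$$S_k=\frac1k\sum_{i<k}(\theta\Lambda)^i,\qquad\text{so that}\qquad kS_kD=I-\theta^k\Lambda^k.$$
Since $I-\Lambda=D-\varepsilon\Lambda$, we have $\|S_k(I-\Lambda)\|\le3/k$ for small $\varepsilon$. Put $G=D\mathbf g=w-Dp$. Then $\|G\|\le2\|w\|$ and $\|Y\|\le2\|w\|$. From $X=\mathbf g+(I-\Lambda)p$ we obtain
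$$S_kDX=S_kG+S_k(I-\Lambda)Dp.$$
Apply (3.3) with $a=0$, $b=\theta^k$, and write $Y=(S_kw-z)+(I-S_k)w$. This yields
$$\langle S_kw-z,S_kG\rangle\le K_k|d_0|^2+\frac6k\|w\|^2+|\langle(I-S_k)w,S_kG\rangle|.\tag{3.6}$$

To bound the left side from below, note that $\eta S_kG=S_kw-S_kDP$. Lemma 3.2(i) gives $\|S_kDP\|\le\ell\|S_kw\|$. Also
$$\|S_kw\|\ge\frac{1-(1-(1-\lambda)\varepsilon)^k}{k}\|d\|=(1-\lambda+o(1))\,\varepsilon\|d\|\qquad(\varepsilon\to0),$$
uniformly for $k\le2^J$. By (2.1), for small $\varepsilon$,
$$2\eta\langle S_kw-z,S_kG\rangle\ge(1-\ell^2)\|S_kw\|^2-\|z\|^2\ge\Delta\varepsilon^2\|d\|^2.\tag{3.7}$$

The last term of (3.6) has a sum over $k$ that is bounded independently of $J$. To see this, use the isometric Fourier transform $w\mapsto\sum r^{n/2}e^{in\omega}w_n$, with values in the complexification of $H$. It turns $S_k$ into multiplication by $\hat S_k=k^{-1}\sum_{i<k}\zeta^i$, where $\zeta=\theta\sqrt r\,e^{i\omega}$ and $|\zeta|<1$. With $x=k|1-\zeta|$,
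$$|\hat S_k|\le\min(1,2/x),\qquad|1-\hat S_k|\le\min(2,x/2).$$
The product is at most $\min(x/2,4/x)$, whose sum over dyadic $k$ is at most $4\sqrt2<6$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_k|\langle(I-S_k)w,S_kG\rangle|\le6\|w\|\,\|G\|\le12\|w\|^2.$$
Summing (3.6) over the $J$ values of $k$ and using (3.7), we obtain
$$\frac{J\Delta}{2\eta}\varepsilon^2\|d\|^2\le\Big(\sum_kK_k\Big)|d_0|^2+18\|w\|^2.$$
By (3.5) and the choice of $J$, this proves (3.4).

*Step 4: removal of the assumption $d\in\ell^2_r$.* We adapt Datko's argument [6]. Let $M=\max(2,K\varepsilon^{-2})$. Call $r\in(0,r_0]$ *good* if
$$V(v):=\sum_n r^n|F_\varphi^n(v)-u|^2<\infty\qquad\text{for all }v.$$
Every $r<1/4$ is good. If $r$ is good, (3.4) gives $V(v)\le M|v-u|^2$, and hence
$$rV(F_\varphi(v))=V(v)-|v-u|^2\le(1-1/M)V(v).$$
Consequently
$$r^n|d_n|^2\le M(1-1/M)^n|d_0|^2.\tag{3.8}$$
It follows that $\min(r_0,(1+1/M)r)$ is good. After finitely many repetitions we find that $r_0$ is good, and (3.8) with $r=r_0$ proves both assertions. ∎

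**Theorem 3.1.** *The following are equivalent:*

(a) *$N(\alpha)<\infty$ for some $\alpha>0$;*

(b) *$N(\alpha)<\infty$ for all sufficiently small $\alpha>0$;*

(c) *condition (1.5) holds.*

*In that case, for data satisfying (H), the solution is unique and the unperturbed iteration satisfies (3.2) for small $\alpha$. If moreover*
$$m(\tau)<\begin{cases}\delta/\sigma&\text{when }\sigma^2\le\delta,\\ \sqrt{2\delta-\sigma^2}&\text{when }\delta<\sigma^2<2\delta,\end{cases}\tag{3.9}$$
*for some $\tau>0$, then $N(\alpha)<\infty$ for every $\alpha\in(0,\tau]$.*

*Proof.* Assume (c). Then $l<1$, and Lemmas 3.1 and 3.3(ii) apply. Under (3.9), Lemma 3.3(i) applies with $\eta=\max(1,\delta/\sigma^2)$. For the steps $\alpha$ in question we can therefore choose $N$, independent of the data, such that
$$|F_\psi^i(v)-u^\psi|\le\tfrac12|v-u^\psi|\qquad(i\ge N,\ \psi\in\Gamma_0(H),\ v\in H).\tag{3.10}$$
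We show that $N(\alpha)\le N$, by the dwell-time argument for switched systems (cf. [10]).

Subdivide the blocks of an $N$-slow sequence into intervals $[n_j,n_{j+1})$ with lengths between $N$ and $2N$. Let $F_j$ be the map used on the $j$th interval and $u^j$ its fixed point. Lemma 3.1 gives $u^j\to u^\varphi$. The maps $F_j$ are $2$-Lipschitz and $e_n\to0$, so
$$u_{n_j+i}=F_j^i(u_{n_j})+o(1)\qquad(j\to\infty),$$
uniformly for $0\le i\le n_{j+1}-n_j$. By (3.10),
$$|u_{n_{j+1}}-u^\varphi|\le\tfrac12|u_{n_j}-u^\varphi|+o(1).$$
Thus $u_{n_j}\to u^\varphi$. The Lipschitz bound gives the same limit for the intermediate iterates. This proves (b) and the additional assertions.

Clearly (b) implies (a). To prove that (a) implies (c), take $H=\mathbb C$, $a=\delta+is_g$, $g(v)=av$, $\varphi_n=\varphi$ and $e_n=0$.

If $\sigma^2\ge2\delta$, let $T=\beta I$, $A=0$, and let $\varphi$ be the indicator function of $\{0\}$. The only solution is $0$, whereas $|u_{n+1}|=l|u_n|$ with $l\ge1$.

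If $\mu\sigma+s_gs_T\ge\beta\delta$, put $\lambda=\beta\delta/(\mu\sigma+s_gs_T)\le1$ and
$$T(v)=(\beta-i\lambda s_T)v,\qquad A(v)=\lambda\mu av/\sigma+a.$$
Let $\varphi$ be the indicator function of $\mathbb Ra$. A solution $v$ must be real and satisfy $\langle B(v),a\rangle=0$. But $\langle B(v),a\rangle=-\sigma^2$ for every real $v$, so there is no solution.

In both cases (H) holds and $N(\alpha)=\infty$ for every $\alpha$. ∎

## 4. Length of the Blocks

The logarithm in the next theorem comes from a transient growth. An unperturbed orbit can move away from the solution by a power of $1/\alpha$ before it converges.

**Theorem 4.1.** *Assume (1.5). If $\delta=\sigma$, then $N(\alpha)=1$ for all small $\alpha$. If $\delta<\sigma$, there are $c_1,c_2>0$, depending only on the five constants, such that for all small $\alpha$,*
$$\frac{c_1}{\alpha}\log\frac1\alpha\le N(\alpha)\le\frac{c_2}{\alpha}\log\frac1\alpha.$$

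*Proof.* If $\delta=\sigma$, take $c=1-\delta$ in (2.3). Then $c^2=l^2<1$ and
$$\Psi(c)=1-c^2-\alpha(\beta-\mu)+O(\alpha^2).$$
Since $\mu<\beta$, we have $\Theta<1$ for small $\alpha$.

Now let $s_g>0$. The upper bound follows from (3.2) and (3.10). For the lower bound we construct an orbit to which Lemma 2.3 applies.

*Step 1: a curve.* Regard $H_0=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. Let $g$ be multiplication by $a=\delta+is_g$, and let $T=\beta I$, $A=0$. The complex unitary group provides the transitivity required in Lemma 2.3.

Choose a smooth even function $\chi\ge0$ of norm one, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Its autocorrelation $\Gamma(r)=\int\chi(\xi)\chi(\xi-r)\,d\xi$ is even, equals $1$ at $0$, and vanishes for $|r|\ge1$. It is nonincreasing on $[0,\infty)$, because $\chi$ is a superposition of indicator functions of centered intervals.

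Put $U(\vartheta)=e^{-i\vartheta}\chi(\cdot-\vartheta)$. The norms of $U,U',U''$ are constant; let $\omega=|U'|>0$. Direct differentiation gives
$$\Xi(r):=\langle-U'(\vartheta),aU(\vartheta+r)\rangle=\Gamma'(r)(\delta\cos r+s_g\sin r)+\Gamma(r)(s_g\cos r-\delta\sin r).$$
In particular, $\Xi(0)=s_g$. For a sufficiently small $r_1\in(0,1)$ we have
$$\begin{aligned}\langle U'(\vartheta),aU'(\vartheta+r)\rangle&\ge\delta\omega^2/2&&(|r|\le r_1),\\ \Xi(r)&\le s_g\cos r_1&&(r\ge r_1).\end{aligned}\tag{4.1}$$

Let $\epsilon>0$ be small, suppose $\alpha\beta\le\epsilon$, and set $q=1-\alpha\beta$. For $t\ge1/\epsilon$ define
$$z(t)=t^{\epsilon^2}U(\epsilon\log t),\qquad x(t)=(a-1)z(t)+qz(t+1),\qquad y(t)=q\big(z(t)-z(t+1)\big).$$
Below, $U$ and $U'$ are evaluated at $\epsilon\log t$, and all $O$-terms are uniform in $t$ and $\alpha$. We have
$$\dot z=\epsilon t^{\epsilon^2-1}(U'+O(\epsilon)),\qquad\ddot z=-\epsilon t^{\epsilon^2-2}(U'+O(\epsilon)).$$
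Since $1/t\le\epsilon$, shifting $t$ by at most one changes only the $O(\epsilon)$ terms. Therefore
$$\begin{aligned}x&=t^{\epsilon^2}(aU+O(\epsilon)),&\dot x&=\epsilon t^{\epsilon^2-1}(aU'+O(\epsilon)),\\ y&=\epsilon t^{\epsilon^2-1}(-U'+O(\epsilon)),&\dot y&=\epsilon t^{\epsilon^2-2}(U'+O(\epsilon)).\end{aligned}\tag{4.2}$$

*Step 2: a Fenchel-type inequality.* Define
$$\begin{aligned}\mathcal P(t)&=-\int_t^\infty\langle y,\dot x\rangle=\epsilon^2t^{2\epsilon^2-1}(\delta\omega^2+O(\epsilon)),\\ \mathcal Q(t)&=-\int_t^\infty\langle\dot y,x\rangle=\epsilon t^{2\epsilon^2-1}(s_g+O(\epsilon)).\end{aligned}$$
For small $\epsilon$, (4.2) shows that both functions are positive and decreasing, and that $\mathcal P+\mathcal Q=\langle y,x\rangle$. We claim that
$$\langle y(t),x(t')\rangle\le\mathcal Q(t)+\mathcal P(t')\qquad(t,t'\ge1/\epsilon).\tag{4.3}$$
Put $r=\epsilon\log(t'/t)$ and distinguish three cases.

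If $|r|\le r_1$, the right side minus the left side equals
$$\int_t^{t'}\!\int_t^{\xi}\langle\dot y(\zeta),\dot x(\xi)\rangle\,d\zeta\,d\xi.$$
The integrand is positive by (4.1) and (4.2), and the two integrals have the same orientation. The expression is therefore nonnegative.

If $r_1\le r\le2$, the left side is at most $\epsilon t^{2\epsilon^2-1}(s_g\cos r_1+O(\epsilon))\le\mathcal Q(t)$. For $r>2$ it is zero, because the supports are disjoint.

If $r\le-r_1$, the left side is $O(\epsilon t^{2\epsilon^2-1})$. It is then smaller than $\mathcal P(t')$, since
$$\mathcal P(t')\ge\tfrac12\delta\omega^2\epsilon^2e^{r_1/(2\epsilon)}t^{2\epsilon^2-1}.$$
This proves (4.3) for a small $\epsilon$ independent of $\alpha$. We now fix such an $\epsilon$.

*Step 3: the orbit.* With $t_n=n+1/\epsilon$, put
$$u_n=q^nz(t_n),\qquad x_n=q^nx(t_n),\qquad y_n=q^ny(t_n).$$
By (4.3),
$$\langle y_n,x_k\rangle\le\big(q^n\mathcal Q(t_n)\big)\,q^k+q^n\,\big(q^k\mathcal P(t_k)\big),\tag{4.4}$$
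with equality for $n=k$. Adjoin an index $\infty$ at which $x_n$, $y_n$ and the scalar sequences in (4.4) all vanish. These scalar sequences are nonincreasing. The rearrangement inequality therefore gives
$$\sum\langle y_n,x_{\pi(n)}\rangle\le\sum\langle y_n,x_n\rangle$$
for every permutation $\pi$ of a finite set of indices. In other words, the pairs $(x_n,y_n)$ form a cyclically monotone set.

By Rockafellar's theorem [13], every nonempty cyclically monotone set lies in the graph of $\partial f$ for some $f\in\Gamma_0(H_0)$. Given $N$, let $\alpha\psi$ be the maximum of the affine functions
$$f(x_n)+\langle y_n,\cdot-x_n\rangle,\qquad n\in\{0,\dots,N-1,\infty\}.$$
Then $\psi$ is Lipschitz, convex and minimized at $0$, and $y_n\in\alpha\partial\psi(x_n)$ for $n<N$. By construction,
$$x_n+y_n=g(u_n)-\alpha B(u_n),\qquad u_{n+1}=u_n-g(u_n)+x_n.$$
Hence $u_N=F_\psi^N(u_0)$.

Finally, take $c_1=\epsilon^2/(4\beta)$ and $N=\lceil c_1\alpha^{-1}\log(1/\alpha)\rceil$. For small $\alpha$ we have $q\ge e^{-2\alpha\beta}$ and $1+\epsilon N\ge1/\alpha$. Thus
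$$\frac{|u_N|}{|u_0|}=q^N(1+\epsilon N)^{\epsilon^2}\ge e^{-2\alpha\beta}\alpha^{-\epsilon^2/2}>1.$$
Lemma 2.3 gives $N(\alpha)>N$. ∎

*Remark 1.* The requirement $k=2l<1$ of [7] becomes $k<2$ in (1.5). Also, (1.4) implies (3.9) with $\tau=\alpha$, so every step smaller than one allowed in [7] is admissible for sufficiently slow perturbations.

Theorem 3.1 covers constants that Theorem 2.1 does not. For $\beta=\delta=1$, $\gamma=\sqrt2$, $\sigma=5/4$ and $\mu=0$, condition (1.5) holds, while for every $\alpha$,
$$\Theta(\alpha)^2=\tfrac9{16}+m(\alpha)^2\ge\tfrac{17}{16}.$$

*Remark 2.* Theorem 3.1 depends on the operator in (1.1) being a subdifferential. For general maximal monotone operators, as in [1], $\Theta<1$ remains sufficient, and it is necessary even when the operator is not perturbed. Indeed, in the proof of Theorem 2.1 one can write $z-p=j(q-p)$ with $j\in\mathbb H$ and $|j-\frac12|\le\frac12$. Left multiplication by $j$ is firmly nonexpansive, hence a resolvent, and the iteration becomes $u_{n+1}=zu_n+e_n$ with $|z|=\Theta$.

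*Remark 3.* If $\psi(0)=0$, the functions $\varphi_n$ of Lemma 2.3 are nonnegative and tend pointwise to zero, so they converge to zero in the sense of Mosco. All three theorems therefore remain true when the second condition in (1.3) is strengthened to Mosco convergence.

The necessity statements concern the worst case, and the examples with varying $\varphi_n$ are infinite dimensional. We have not determined the largest step for which $N(\alpha)$ is finite. Outside the range (3.9), the value of $\alpha_0$ supplied by Lemma 3.3 may be very small.
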